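# Exact vectorization of Lipschitz set optimization problems: $n+1$ objectives, and $2n+2$ to preserve convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eichfelder and Rocktäschel replace a set optimization problem by a multiobjective problem, at the price of a discretization error. We determine when auxiliary variables can remove this error, and how many objectives this takes. We call a vectorization exact if it reproduces the set order relation under all shifts along a fixed interior direction of the ordering cone. It then preserves weakly minimal solutions, approximate solutions and approximation errors. For a compact-valued Lipschitz map on a bounded subset of $\mathbb R^n$, an exact vectorization with $n+1$ objectives exists, whatever the dimension of the image space. If the problem is also convex, there is a convex one with $2n+2$ objectives. Both numbers are optimal for every $n$, and both are attained by a robust biobjective linear program. This program has no convex exact vectorization with semialgebraic data, regardless of the number of objectives. Finally, for uniformly bounded compact values in a finite dimensional space, an exact vectorization with bounded objectives exists if and only if all finite subproblems have $\varepsilon$-approximations whose size is bounded by one polynomial in $1/\varepsilon$.

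**Key Words: set-valued optimization, vectorization, multiobjective optimization, robust optimization, box dimension**

**Mathematics subject classifications (MSC 2020): 90C48, 90C29, 90C17, 52A41**

## 1 Introduction

In the set approach to set-valued optimization, decisions are ranked by comparing their entire image sets. The usual relations for this are the lower-type less, the upper-type less and the set less relation [14]. Multiobjective optimization has far more solution methods than set optimization. It is therefore natural to ask whether a set optimization problem can be written as a multiobjective problem, and how many objectives are needed.

For convex image sets, Jahn [12] gave an equivalent vector problem with one or two objectives for each element of the dual cone. Eichfelder and Rocktäschel [8] kept finitely many of these objectives. They introduced an approximation error for sets of solutions and proved that approximations of their multiobjective problem yield approximations of the set problem. Their estimates contain a discretization term, which is reduced by adding objectives.

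Later work identified classes of problems for which finitely many objectives recover all weakly minimal solutions. Eichfelder, Quintana and Rocktäschel [7] used points of the image sets as auxiliary variables for the lower relation in $\mathbb R^m$. Their classes include finite feasible sets, polytopal values and convex graphs. Corresponding results for the scheme of [8] appear in [5], and the upper relation is treated in [6] by semi-infinite reformulations. A vectorization built from nonlinear scalarizing functions is studied in [13]. All of these results concern particular schemes.

In this paper we consider arbitrary multiobjective reformulations with auxiliary variables. We ask for a strong form of equivalence, called exactness, under which the transfer results of [8] hold without a discretization term. Call a problem *Lipschitz in $n$ variables* if its feasible set is a bounded subset of $\mathbb R^n$ and its objective map is compact-valued and Lipschitz in the Hausdorff distance. For each of the three relations we prove the following.

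- Every Lipschitz problem in $n$ variables has an explicit exact vectorization with $n+1$ objectives (Corollary 3.5).
- Every convex Lipschitz problem in $n$ variables has a convex exact vectorization with $2n+2$ objectives (Theorem 3.7).
- Neither number can be lowered, for any $n\ge1$ (Corollary 4.5).

One further objective also recovers the minimal solutions (Theorem 3.8), which the scheme of [8] does not do [8, Example 3.7]. For the upper relation, both lower bounds are attained by a biobjective linear program with polytopic uncertainty. This program has no exact reformulation as a multiobjective linear, second-order cone or semidefinite program of any size (Theorem 4.4). For uniformly bounded compact values, we also characterize the least number of objectives of each individual problem (Theorem 3.4). In finite dimensional image spaces, we relate its finiteness to the size of the approximations introduced in [8] (Theorem 3.9).

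Two limitations should be kept in mind. Evaluating our objectives requires comparisons of image sets, and we make no claim about running times. Moreover, the lower bounds concern reformulations that reproduce the order relation. They do not apply to those that merely have the right solution set.

Several tools are borrowed. The objectives $(v,-\sum_i v_i)$ are used for projection problems by Löhne and Weißing [17], see also [16]. The parametrizations we need are provided by a theorem of Balka and Keleti [1]. The convex case is related to the classical problem of realizing many convex sets as sections of a single one [10, 15]. Our lower bound is in the spirit of the theorem of Ewald, Larman and Rogers [9] on segments in the boundary of a convex body.

Section 2 fixes the setting. Section 3 defines exact vectorizations and constructs them. Section 4 contains the examples that make the bounds sharp.

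## 2 Preliminaries

The following hypotheses are in force throughout. In contrast to [8], the values need not be convex.

**Assumption 2.1** *The spaces $X$ and $Y$ are real normed spaces, $C\subseteq Y$ is a nontrivial closed pointed convex cone, and $k^0\in\operatorname{int}(C)$. The set $S\subseteq X$ is nonempty. The map $F\colon S\rightrightarrows Y$ has nonempty compact values, and $F(S)=\bigcup_{x\in S}F(x)$ is bounded.*

For nonempty $A,B\subseteq Y$ we write $A\preccurlyeq^{\mathrm l}B$ if $B\subseteq A+C$, and $A\preccurlyeq^{\mathrm u}B$ if $A\subseteq B-C$. We write $A\preccurlyeq^{\mathrm s}B$ if both hold. Replacing $C$ by $\operatorname{int}(C)$ gives the strict relations. We fix $*\in\{\mathrm l,\mathrm u,\mathrm s\}$, denote the corresponding relations by $\preccurlyeq$ and $\prec$, and study

$$\min_{x\in S}F(x)\ \text{ w.r.t. }\preccurlyeq. \tag{SOP}$$

We use the solution concepts of [8, Definitions 2.8 and 3.14, Lemma 2.10].

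**Definition 2.2** *Let $\bar x\in S$ and $\varepsilon\ge0$.*

*(i) The point $\bar x$ is minimal if $F(x)\preccurlyeq F(\bar x)$ implies $F(\bar x)\preccurlyeq F(x)$ for all $x\in S$.*

*(ii) It is $(\varepsilon,k^0)$-minimal if no $x\in S$ satisfies $F(x)\prec F(\bar x)-\varepsilon k^0$. For $\varepsilon=0$ it is called weakly minimal.*

*(iii) A set $\mathcal A^1\subseteq S$ $\varepsilon$-covers $\mathcal A^2\subseteq S$ if for every $x\in\mathcal A^2$ there is $x'\in\mathcal A^1$ with $F(x')-\varepsilon k^0\preccurlyeq F(x)$. The infimum of all such $\varepsilon\geq 0$ is the approximation error $\operatorname{Err}(\mathcal A^1\mid\mathcal A^2)$.*

*(iv) An $(\varepsilon,k^0)$-approximation is a set of weakly minimal solutions that $\varepsilon$-covers $S$.*

We write $e$ for an all-ones vector and $t_+=\max\{t,0\}$. Inequalities between vectors in $\mathbb R^p$ are componentwise. For multiobjective problems we apply Definition 2.2 with singleton values, the cone $\mathbb R^p_+$ and the direction $e$.

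Let $\tau(y):=\min\{t\in\mathbb R\mid tk^0-y\in C\}$. This functional is finite, sublinear and Lipschitz, with some constant $L_\tau$. It satisfies $\tau(y)<t$ if and only if $tk^0-y\in\operatorname{int}(C)$, see [14, Section 5.2]. We put

$$D^{\mathrm l}(x,x'):=\max_{b\in F(x')}\min_{a\in F(x)}\tau(a-b),\qquad D^{\mathrm u}(x,x'):=\max_{a\in F(x)}\min_{b\in F(x')}\tau(a-b),$$

as well as $D^{\mathrm s}:=\max\{D^{\mathrm l},D^{\mathrm u}\}$ and $D:=D^*$. These are standard scalarizations of the set relations, compare [11] and [8, Section 3.2]. After fixing $x^0\in S$, we define

$$\rho(x,x'):=D(x,x')+D(x',x),\qquad \delta_u(x):=D(x,u)-D(x^0,u).$$

**Lemma 2.3** *For all $x,x',u,u'\in S$ and $t\in\mathbb R$ we have:*

*(i) $F(x)-tk^0\preccurlyeq F(x')$ is equivalent to $D(x,x')\le t$, and $F(x)-tk^0\prec F(x')$ is equivalent to $D(x,x')<t$.*

*(ii) $D(x,u)\le D(x,x')+D(x',u)$ and $D(x,x)=0$. Moreover, $|D(x,x')|\le L_\tau\, d_H(F(x),F(x'))$, where $d_H$ is the Hausdorff distance. In particular, $D$ is bounded and $\rho$ is a pseudometric.*

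*(iii) $\delta_u(x)-\delta_u(x')\le D(x,x')$, with equality if $x'=u$.*

*(iv) $|\delta_u(x)-\delta_{u'}(x)|\le\rho(u,u')$.*

*Proof.* Part (i) follows from the properties of $\tau$, since all extrema are attained. The triangle inequality follows from (i), because $\preccurlyeq$ is transitive and translation invariant. It gives $D(x,x)\ge0$, while $D(x,x)\le 0$ holds by reflexivity. The definition yields $D(x,x')\le L_\tau d_H(F(x),F(x'))$, and we have $D(x,x')\ge-D(x',x)$. This proves (ii), and (iii) is a restatement of it. For (iv), add the inequalities $D(x,u)-D(x,u')\le D(u',u)$ and $D(x^0,u')-D(x^0,u)\le D(u,u')$, and use symmetry. □

Thus $\bar x$ is $(\varepsilon,k^0)$-minimal if and only if $D(x,\bar x)\ge-\varepsilon$ for all $x\in S$. If the values of $F$ are convex, then [12, Lemma 2.1] gives

$$D(x,x')=\sup_{f\in\mathcal F}\big(f(x)-f(x')\big). \tag{2.1}$$

Here $\mathcal F$ consists of the functions $x\mapsto\min_{y\in F(x)}\ell(y)$ if $*=\mathrm l$, of the functions $x\mapsto\max_{y\in F(x)}\ell(y)$ if $*=\mathrm u$, and of both kinds if $*=\mathrm s$. The functional $\ell$ runs through the elements of the dual cone $C^*$ with $\ell(k^0)=1$.

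**Definition 2.4** *Problem* (SOP) *is convex if $S$ is convex and $D(\cdot,u)$ is convex for every $u\in S$.*

This includes the usual notion, in which $S$ and the values of $F$ are convex and

$$F(tx+(1-t)x')\preccurlyeq tF(x)+(1-t)F(x')\quad\text{for all }x,x'\in S,\ t\in[0,1].$$

Indeed, every $f\in\mathcal F$ is then convex, and (2.1) applies.

Let $N_\rho(\varepsilon)$ be the least number of closed $\rho$-balls of radius $\varepsilon$ that cover $S$. We denote the upper box dimension of $(S,\rho)$ by

$$\dim(F):=\limsup_{\varepsilon\to0}\frac{\log N_\rho(\varepsilon)}{\log(1/\varepsilon)}\in[0,\infty].$$

**Theorem 2.5** *[1, Theorem 4.3] Let $A$ and $B$ be compact metric spaces and let $\alpha>0$. Suppose that the Hausdorff dimension of $A$ exceeds $\alpha$ times the upper box dimension of $B$. Then some compact subset of $A$ can be mapped onto $B$ by an $\alpha$-Hölder map.*

Exponents $\alpha>1$ are allowed here. We need the following consequence.

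**Corollary 2.6** *If $\alpha>0$ and the integer $d$ satisfies $d>\alpha\dim(F)$, then there is a bounded map $\eta\colon S\to\mathbb R^d$ with $\rho(x,x')\le\|\eta(x)-\eta(x')\|_2^\alpha$ for all $x,x'\in S$.*

*Proof.* Let $B$ be the completion of the metric quotient of $(S,\rho)$. It is compact and has upper box dimension $\dim(F)$. Apply Theorem 2.5 with $A=[0,1]^d$, let $\eta(x)$ be any preimage of the class of $x$, and rescale $\eta$. □

## 3 Exact vectorization for set optimization

Let $V$ be a set of auxiliary variables, let $\Omega\subseteq S\times V$, and let $g\colon\Omega\to\mathbb R^p$. We compare (SOP) with

$$\min_{(x,v)\in\Omega}g(x,v)\ \text{ w.r.t. }\mathbb R^p_+. \tag{MOP}$$

**Definition 3.1** *The pair $(\Omega,g)$ is an exact vectorization of* (SOP) *if $g$ is bounded and the following two conditions hold.*

*(E1) Whenever $x\in S$, $(x',v')\in\Omega$ and $t\in\mathbb R$ satisfy $F(x)-tk^0\preccurlyeq F(x')$, there is $v$ with $(x,v)\in\Omega$ and $g(x,v)-te\le g(x',v')$.*

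*(E2) Every $\bar x\in S$ has a representative $(\bar x,\bar v)\in\Omega$ such that, for all $(x,v)\in\Omega$ and $t\in\mathbb R$,*

$$g(x,v)-te\le g(\bar x,\bar v)\ \Longrightarrow\ F(x)-tk^0\preccurlyeq F(\bar x).$$

*The pair is convex if $V$ lies in a real linear space, $\Omega$ is convex and all $g_i$ are convex. We write $\nu(F)$ for the least $p$ among exact vectorizations and $\nu_c(F)$ for the least $p$ among convex ones, with the value $\infty$ if there is none.*

By Lemma 2.3, exactness depends only on $S$ and $D$, and the implication in (E2) amounts to

$$D(x,\bar x)\le\max_i\big(g_i(x,v)-g_i(\bar x,\bar v)\big)\quad\text{for all }(x,v)\in\Omega. \tag{3.1}$$

Up to scaling, the scheme of [8] takes finitely many functions from $\mathcal F$ as objectives. It satisfies (E1), but in general it satisfies (E2) only up to a discretization error. The scheme of [7] satisfies (E1) as well, for $C=\mathbb R^m_+$ and $k^0=e$.

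Equality of the solution sets alone would be too weak a requirement for counting objectives. The single nonnegative function $x\mapsto\sup_{x'\in S}(-D(x',x))$ satisfies (E1) and vanishes exactly at the weakly minimal solutions, but it says nothing about the trade-offs among them. Exactness retains this information, as the next theorem shows. It should be compared with [8, Theorems 3.6, 3.12, 3.13 and 3.15].

**Theorem 3.2** *Let $(\Omega,g)$ be an exact vectorization, let $\pi\colon\Omega\to S$ be the projection, and let $\varepsilon\ge0$.*

*(i) The map $\pi$ sends the set of $(\varepsilon,e)$-minimal solutions of* (MOP) *onto the set of $(\varepsilon,k^0)$-minimal solutions of* (SOP).

*(ii) For all $\mathcal A^1,\mathcal A^2\subseteq S$, the error $\operatorname{Err}(\mathcal A^1\mid\mathcal A^2)$ in* (SOP) *equals the error $\operatorname{Err}(\pi^{-1}\mathcal A^1\mid\pi^{-1}\mathcal A^2)$ in* (MOP).

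*(iii) The map $\pi$ sends every $(\varepsilon,e)$-approximation of* (MOP) *to an $(\varepsilon,k^0)$-approximation of* (SOP).

*Proof.* (i) Suppose that $D(x,\bar x)<-\varepsilon$ for some $x$, and let $(\bar x,v')\in\Omega$. Condition (E1) with $t=D(x,\bar x)$ gives $v$ with $g(x,v)<g(\bar x,v')-\varepsilon e$. So no point over $\bar x$ is $(\varepsilon,e)$-minimal. If instead $D(x,\bar x)\ge-\varepsilon$ for all $x$, then the representative of $\bar x$ is $(\varepsilon,e)$-minimal by (3.1).

(ii) If $\mathcal A^1$ $\varepsilon$-covers $\mathcal A^2$, then (E1) shows that $\pi^{-1}\mathcal A^1$ $\varepsilon$-covers $\pi^{-1}\mathcal A^2$. For the converse, apply (E2) to the representatives of the points of $\mathcal A^2$.

(iii) The projected points are weakly minimal by (i). The approximation $\varepsilon$-covers all representatives, so its projection $\varepsilon$-covers $S$ by (E2). □

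### 3.1 A multiobjective problem with auxiliary variables

All our constructions use the following lemma. It turns a $d$-parameter family of scalar functions into $d+1$ objectives.

**Lemma 3.3** *Let $V\subseteq\mathbb R^d$ and $\Psi\colon S\times V\to\mathbb R$ be bounded, and let $\Lambda\ge0$. Suppose that*

*(a) $\Psi(x,v)-\Psi(x',v)\le D(x,x')$ for all $x,x'\in S$ and $v\in V$,*

*(b) $|\Psi(x,v)-\Psi(x,v')|\le\Lambda\|v-v'\|_\infty$ for all $x\in S$ and $v,v'\in V$,*

*(c) for every $\bar x\in S$ there is $\bar v\in V$ with $\Psi(x,\bar v)-\Psi(\bar x,\bar v)=D(x,\bar x)$ for all $x\in S$.*

*Then $\Omega:=S\times V$ and*

$$g(x,v):=\Psi(x,v)\,e+(d\Lambda+1)\Big(v_1,\dots,v_d,-\sum_{i=1}^dv_i\Big)^{\!\top} \tag{3.2}$$

*form an exact vectorization with $d+1$ objectives. It is convex if $S$ and $V$ are convex and $\Psi$ is jointly convex.*

*Proof.* Condition (E1) holds with $v=v'$ by (a). For $w\in\mathbb R^d$ put $\chi(w):=\max\{w_1,\dots,w_d,-\sum_iw_i\}$. These $d+1$ numbers add up to zero, so $\chi(w)\ge0$ and $\|w\|_\infty\le d\,\chi(w)$. For $\bar v$ as in (c), property (b) yields

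$$\max_i\big(g_i(x,v)-g_i(\bar x,\bar v)\big)=\Psi(x,v)-\Psi(\bar x,\bar v)+(d\Lambda+1)\chi(v-\bar v)\ \ge\ D(x,\bar x)+\chi(v-\bar v). \tag{3.3}$$

This implies (3.1). Boundedness and the assertion on convexity are clear from (3.2). □

We can now determine $\nu(F)$ in terms of the pseudometric $\rho$.

**Theorem 3.4** *Under Assumption 2.1, for an integer $d\ge0$, an exact vectorization with $d+1$ objectives exists if and only if there is a bounded map $\zeta\colon S\to\mathbb R^d$ with*

$$\rho(x,x')\le\|\zeta(x)-\zeta(x')\|_\infty\quad\text{for all }x,x'\in S. \tag{3.4}$$

*Consequently, $\nu(F)$ is finite if and only if $\dim(F)$ is finite, and then*

$$\dim(F)+1\le\nu(F)\le\lfloor\dim(F)\rfloor+2.$$

*Proof.* Given an exact vectorization, let $z(x)\in\mathbb R^{d+1}$ be the objective vector of a representative of $x$. By (3.1),

$$\rho(x,x')\le\max_i\big(z_i(x)-z_i(x')\big)-\min_i\big(z_i(x)-z_i(x')\big).$$

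Hence $\zeta_i:=2(z_i-z_{d+1})$, $i=1,\dots,d$, satisfies (3.4).

Conversely, given $\zeta$, put $V:=\zeta(S)$ and $\Psi(x,\zeta(u)):=\delta_u(x)$. By Lemma 2.3(iv) and (3.4), $\Psi$ is well defined and satisfies (b) with $\Lambda=1$. Lemma 2.3(iii) gives (a) and (c), so Lemma 3.3 applies.

If (3.4) holds, covering $\zeta(S)$ by cubes of side $\varepsilon$ shows that $N_\rho(\varepsilon)=O(\varepsilon^{-d})$. Thus $\dim(F)\le d$. If $d>\dim(F)$, then Corollary 2.6 with $\alpha=1$ provides $\zeta$, after rescaling. □

For Lipschitz problems the vectorization can be written down directly.

**Corollary 3.5** *Let* (SOP) *be Lipschitz in $n$ variables, and choose $\Lambda\geq 0$ with $D(x,x')\le\Lambda\|x-x'\|_\infty$ on $S\times S$.*

*(i) The problem*

$$\min_{(x,v)\in S\times S}\ D(x,v)\,e+(n\Lambda+1)\Big(v_1,\dots,v_n,-\sum_{i=1}^nv_i\Big)^{\!\top}\ \text{ w.r.t. }\mathbb R^{n+1}_+ \tag{3.5}$$

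*is an exact vectorization. Hence $\nu(F)\le n+1$.*

*(ii) If $S$ is convex and $D(x,v)+c(v)$ is jointly convex for some Lipschitz function $c\colon S\to\mathbb R$, then $\nu_c(F)\le n+1$.*

*Proof.* Apply Lemma 3.3 with $V=S$ and $\Psi=D$. Its hypotheses follow from Lemma 2.3(ii), with $\bar v=\bar x$. For (ii), take $\Psi(x,v)=D(x,v)+c(v)$ and increase $\Lambda$ by the Lipschitz constant of $c$. □

By (2.1), part (ii) applies if $S$ and the values of $F$ are convex and all $f\in\mathcal F$ are convex with $\beta$-Lipschitz gradients, for a common $\beta$. One takes $c(v)=\frac\beta2\|v\|_2^2$.

The number $\nu(F)$ can be much smaller than $n+1$.

**Example 3.6** *Let $Y=\mathbb R^m$ and suppose that all values of $F$ are Euclidean balls. The pseudometric $\rho$ does not change when an image set is translated along $k^0$. Hence (3.4) holds with $d=m$ for a suitable multiple of the map that records the radius and the projection of the center onto $(k^0)^\perp$. Thus $\nu(F)\le m+1$, for any feasible set and without continuity. In particular, three objectives suffice for each disc-valued test problem in [8, Section 4].*

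### 3.2 Convexity and minimal solutions

Problem (3.5) can be nonconvex even when (SOP) is convex. By (2.1) it contains the terms $-f(v)$, and the kinks of infinitely many such terms need not be compensated by any single function $c(v)$. We avoid this by spreading the reference points out in a space of about twice the dimension. There a quadratic term dominates all differences between them.

**Theorem 3.7** *Under Assumption 2.1, let* (SOP) *be convex with $\nu(F)<\infty$. Then*

$$\nu_c(F)\le\lfloor2\dim(F)\rfloor+2\le2\,\nu(F).$$

*In particular, every convex Lipschitz problem in $n$ variables satisfies $\nu_c(F)\le2n+2$.*

*Proof.* Let $d$ be any integer with $d>2\dim(F)$. Corollary 2.6 with $\alpha=2$ gives a bounded map $\eta\colon S\to\mathbb R^d$ with $\rho(u,u')\le\|\eta(u)-\eta(u')\|_2^2$. Let $V$ be a closed ball containing $\eta(S)$, and define

$$\Psi(x,v):=\sup_{u\in S}\Big(\delta_u(x)+2\eta(u)^\top v-\|\eta(u)\|_2^2\Big).$$

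The functions under the supremum are jointly convex in $(x,v)$, uniformly bounded and uniformly Lipschitz in $v$. Each of them satisfies (a). The supremum $\Psi$ inherits all these properties.

To verify (c), let $\bar v:=\eta(\bar x)$. By Lemma 2.3(iv), the term with index $u$ satisfies

$$\delta_u(x)+\|\bar v\|_2^2-\|\eta(u)-\eta(\bar x)\|_2^2\ \le\ \delta_u(x)+\|\bar v\|_2^2-\rho(u,\bar x)\ \le\ \delta_{\bar x}(x)+\|\bar v\|_2^2,$$

with equality for $u=\bar x$. Hence $\Psi(x,\bar v)=\delta_{\bar x}(x)+\|\bar v\|_2^2$, and (c) follows from Lemma 2.3(iii).

Lemma 3.3 now gives a convex exact vectorization with $d+1$ objectives. Take $d=\lfloor2\dim(F)\rfloor+1$, and use Theorem 3.4 and Corollary 3.5 for the remaining bounds. □

Minimal solutions are obtained by appending one strictly monotone objective.

**Theorem 3.8** *Let $(S\times V,g)$ be given by Lemma 3.3. There is $\sigma\colon S\to\mathbb R$ such that $\hat g(x,v):=(g(x,v),\sigma(x))$ defines an exact vectorization whose minimal solutions project onto the set of minimal solutions of* (SOP). *If* (SOP) *is convex, so is $\sigma$.*

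*Proof.* By Theorem 3.4 there is a $\rho$-dense sequence $(u^j)_{j\ge1}$ in $S$. Put $\sigma:=\sum_{j\ge1}2^{-j}\delta_{u^j}$. This function is bounded, and it is convex if (SOP) is. It satisfies $\sigma(x)-\sigma(x')\le D(x,x')$, so (E1) persists. Condition (E2) persists trivially.

Suppose that $\bar x$ is not minimal, so that $D(x,\bar x)\le0<D(\bar x,x)$ for some $x$. Then $\delta_u(x)\le\delta_u(\bar x)$ for all $u$. By Lemma 2.3(iii) and (iv), the inequality is strict whenever $2\rho(u,x)<D(\bar x,x)$. Hence $\sigma(x)<\sigma(\bar x)$. Since also $g(x,v)\le g(\bar x,v)$ for all $v$, no point $(\bar x,v)$ is minimal for $\hat g$.

Now let $\bar x$ be minimal, take $\bar v$ from (c), and suppose that $\hat g(x,v)\le\hat g(\bar x,\bar v)$. By (3.3), we have $D(x,\bar x)+\chi(v-\bar v)\le0$. Minimality gives $D(\bar x,x)\le0$. As $\rho\ge0$, it follows that $D(x,\bar x)=D(\bar x,x)=0$, and then $v=\bar v$. Therefore $\hat g(x,v)=\hat g(\bar x,\bar v)$, and $(\bar x,\bar v)$ is minimal. □

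### 3.3 Exactness and the size of approximations

Bounded multiobjective problems have approximations of size polynomial in $1/\varepsilon$, by the grid argument of Papadimitriou and Yannakakis [19]. We show that this property, required of all finite subproblems, characterizes the set problems that have an exact vectorization.

Let $N(\varepsilon)\in\mathbb N\cup\{\infty\}$ be the least number such that every nonempty finite set $T\subseteq S$ is $\varepsilon$-covered by at most $N(\varepsilon)$ of its own points. Each covering point can be replaced by a minimal point of $T$ below it. So $N(\varepsilon)$ is the worst case, over finite subproblems, of the size of a smallest $(\varepsilon,k^0)$-approximation.

**Theorem 3.9** *Under Assumption 2.1, let $Y$ be finite dimensional. Then* (SOP) *has an exact vectorization if and only if $N(\varepsilon)=O(\varepsilon^{-q})$ as $\varepsilon\to0$, for some $q\ge0$.*

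*Proof.* Given an exact vectorization with $p$ objectives, let $z(x)$ be the objective vector of a representative of $x$. Cover $z(S)$ by $O(\varepsilon^{-p})$ cubes of side $\varepsilon$. For each cube that meets $z(T)$, keep one point of $T$ whose image lies in it. By (3.1), these points $\varepsilon$-cover $T$.

For the converse we show that $\dim(F)<\infty$. Let $m=\dim Y$ and let $W$ be a closed ball of positive radius containing $F(S)$. For $y\in W$ put

$$\varphi^{\mathrm l}_x(y):=\min_{a\in F(x)}\tau(a-y),\qquad\varphi^{\mathrm u}_x(y):=-\min_{a\in F(x)}\tau(y-a).$$

For $*\in\{\mathrm l,\mathrm u\}$ and $\varphi_x:=\varphi_x^*$ we have

$$D(x,x')=\max_{y\in W}\big(\varphi_x(y)-\varphi_{x'}(y)\big). \tag{3.6}$$

Here "$\ge$" follows from the subadditivity of $\tau$. For "$\le$", use $\varphi^{\mathrm l}_{x'}\le0$ on $F(x')$, respectively $\varphi^{\mathrm u}_x\ge0$ on $F(x)$. For $*=\mathrm s$, we replace $W$ by two disjoint copies, carrying $\varphi^{\mathrm l}_x$ and $\varphi^{\mathrm u}_x$, and (3.6) holds again.

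Let $\mu$ be normalized Lebesgue measure on $W$, and put $I(x):=\int\varphi_x\,d\mu$. The function $I$ is bounded. The differences $h=\varphi_x-\varphi_{x'}$ are uniformly Lipschitz on each copy of the ball. Hence there is $c\in(0,1]$, independent of $x$, $x'$ and $\varepsilon\in(0,1]$, such that

$$\min h<-\varepsilon/2\ \Longrightarrow\ \mu\{h<-\varepsilon/4\}\ge c\,\varepsilon^m.$$

Put $\beta:=c\,\varepsilon^{m+1}/12$, and suppose that $\rho(x,x')>\varepsilon$ and $|I(x)-I(x')|\le\beta$. By symmetry we may assume $D(x',x)>\varepsilon/2$, that is, $\min h<-\varepsilon/2$. Then

$$-\beta\le\int h\,d\mu\le D(x,x')_+-3\beta.$$

So both $D(x,x')$ and $D(x',x)$ exceed $\beta$.

Consider a finite set whose pairwise $\rho$-distances exceed $\varepsilon$. It splits into $O(1/\beta)$ classes on each of which $I$ varies by at most $\beta$. Within a class, no point $\beta$-covers another, so each class has at most $N(\beta)$ elements. A maximal such set is an $\varepsilon$-net. Therefore $N_\rho(\varepsilon)=O(N(\beta)/\beta)$, which gives $\dim(F)\le(m+1)(q+1)$. Theorem 3.4 completes the proof. □

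## 4 Extremal examples

In this section we show that $n+1$ and $2n+2$ cannot be improved. Let $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $k^0=(1,1)^\top$, $S=[0,1]^n$ and $*=\mathrm u$. For $i=1,\dots,n$ put $b^i:=(2-2i,\ 2n+2-2i)^\top$. For $\lambda\in\mathbb R$ define

$$F_\lambda(x):=\lambda(e^\top x)\,k^0+\sum_{i=1}^n\operatorname{conv}\big\{0,\ x_ib^i,\ 2(b^i-k^0)\big\}. \tag{4.1}$$

This map is Lipschitz. Its value at $x$ consists of the points

$$\lambda(e^\top x)k^0+\sum_{i=1}^n\big(\xi_ix_ib^i+2\xi_i'(b^i-k^0)\big),\qquad \xi_i,\xi_i'\ge0,\quad\xi_i+\xi_i'\le1.$$

So (SOP) is the set-based robust counterpart [4, 6] of a biobjective linear program whose coefficients depend affinely on a parameter in a polytope.

**Lemma 4.1** *Let $\gamma(t):=2/(2-t)$. For the map $F_\lambda$ we have*

$$D(x,u)=\lambda\,e^\top(x-u)+\max_i\gamma(u_i)(x_i-u_i)_+. \tag{4.2}$$

*The problem is convex and $\nu(F_\lambda)=n+1$. For $\lambda=-1/(2n)$, every feasible point is minimal.*

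*Proof.* The functionals in (2.1) are $\ell_\theta(y)=(1-\frac\theta{2n})y_1+\frac\theta{2n}y_2$ with $\theta\in[0,2n]$, and $\ell_\theta(b^i)=\theta+2-2i$. With $q(r,t):=\max\{0,tr,2(r-1)\}$ we obtain

$$\max_{y\in F_\lambda(x)}\ell_\theta(y)=\lambda e^\top x+\sum_{i=1}^nq(\theta+2-2i,x_i).$$

For $r\notin(0,2)$, the value $q(r,t)$ does not depend on $t\in[0,1]$. Thus, for each $\theta$, at most one term of the sum depends on $x$. To obtain (4.2) it suffices to show that

$$\max_{r\in[0,2]}\big(q(r,t)-q(r,t')\big)=\gamma(t')(t-t')_+\quad\text{for }t,t'\in[0,1].$$

If $t\le t'$, the difference is nonpositive and vanishes at $r=0$. Let $t>t'$. Wherever the difference is positive we have $q(r,t)=tr$, so the difference is at most $\min\{(t-t')r,\ tr-2(r-1)\}$. The first expression increases in $r$ and the second decreases. They agree at $r=\gamma(t')\in[1,2]$, where the difference equals $\gamma(t')(t-t')$. This proves (4.2), and convexity follows.

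Since $\gamma\ge1$, we have $\rho(x,u)\ge\|x-u\|_\infty$. Hence $\dim(F_\lambda)\ge n$, and Theorem 3.4 and Corollary 3.5 give $\nu(F_\lambda)=n+1$.

Finally, let $\lambda=-1/(2n)$ and $x\ne u$. If $t:=\max_i(x_i-u_i)>0$, then $D(x,u)\ge t/2>0$. Otherwise $D(x,u)=\lambda e^\top(x-u)>0$. So every $u$ is minimal. □

The decisive feature of (4.2) is that the slopes of the affine pieces of $D(\cdot,u)$ vary with $u$. We shall see that, in a convex model, this forces $u$ to be piecewise a $2$-Hölder function of $p-1$ real parameters. Counting dimensions then gives $p-1\ge2n$. The next lemma excludes equality. It is a borderline case of Sard's theorem, compare [2], and we include a direct proof.

**Lemma 4.2** *Let $E\subseteq\mathbb R^d$ with $d\le2n$. Suppose that $h\colon E\to\mathbb R^n$ satisfies $\|h(a)-h(b)\|_2\le K\|a-b\|_2^2$ for all $a,b\in E$. Then $h(E)$ has Lebesgue measure zero.*

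*Proof.* We may assume that $d=2n$ and that $E$ is bounded. After extending $h$ by uniform continuity, we may assume that $E$ is compact. For a cube $W$ of side $r$, the set $h(E\cap W)$ has diameter $O(r^2)$, hence measure $O(r^{2n})=O(\operatorname{vol}W)$. So $h$ maps null sets to null sets.

Fix $k\in\mathbb N$ and let $a$ be a density point of $E$. For all sufficiently small $r$, every point of the ball $B(a,r)$ lies within distance $r/k$ of $E$. Any $b\in E\cap B(a,r)$ can then be joined to $a$ by a chain in $E$ with $k$ steps of length at most $3r/k$. Consequently $\|h(a)-h(b)\|_2\le9Kr^2/k$, and

$$\operatorname{vol}h\big(E\cap B(a,r)\big)\le K'k^{-n}\operatorname{vol}B(a,r),$$

where $K'$ depends only on $K$ and $n$. By the Lebesgue density theorem and the Vitali covering theorem, countably many disjoint balls of this kind, of radius at most one, cover $E$ up to a null set. Hence $\operatorname{vol}h(E)\le K'k^{-n}\operatorname{vol}(E+B(0,1))$. Let $k\to\infty$. □

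Below, a collection of sets and maps is called *definable* if all of them are definable in one o-minimal expansion of the real field. This includes all semialgebraic data. We use two standard facts [3, Section 4]. A definable family of nonempty sets has a definable selection. A definable map on an open set is of class $C^2$ on a dense open subset.

**Lemma 4.3** *Let $Q\subseteq\mathbb R^n$ be nonempty and open, let $O\subseteq\mathbb R^p$ be open and convex, and let $z\colon Q\to O$. For each $s\in Q$, let $\Phi_s\colon O\to\mathbb R$ be concave and componentwise nondecreasing. Suppose that there are $c,L>0$ such that $\Gamma(s,u):=\Phi_s(z(u))-\Phi_s(z(s))$ satisfies*

$$\Gamma(s,u)\ge-L\|s-u\|_1,\qquad\Gamma(s,u)+\Gamma(u,s)\ge c\|s-u\|_1\quad\text{for all }s,u\in Q. \tag{4.3}$$

*Then $p\ge2n+2$, and the pair consisting of $z$ and the family $(\Phi_s)_{s\in Q}$ is not definable.*

*Proof.* Let $y(s)$ be the supergradient of $\Phi_s$ at $z(s)$ with least Euclidean norm. Monotonicity gives $y(s)\ge0$. Concavity gives

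$$\Gamma'(s,u):=y(s)^\top(z(u)-z(s))\ge\Gamma(s,u),$$

so $\Gamma'$ also satisfies (4.3). In particular, $y$ vanishes at no more than one point, which we remove from $Q$. Put

$$\omega(s):=e^\top y(s)>0,\qquad w(s):=y(s)/\omega(s),\qquad\kappa:=1+c/(2L).$$

If $\omega(u)\le\omega(s)\le\kappa\,\omega(u)$, then

$$\begin{aligned}\omega(s)\,\big(w(s)-w(u)\big)^\top\big(z(u)-z(s)\big)&=\Gamma'(s,u)+\Gamma'(u,s)+\Big(\frac{\omega(s)}{\omega(u)}-1\Big)\Gamma'(u,s)\\&\ge\frac c2\,\|s-u\|_1.\end{aligned}$$

Let $P$ be the orthogonal projection onto $e^\perp\cong\mathbb R^{p-1}$. As in Minty's parametrization of monotone sets [18], we put $\zeta(s):=P(w(s)-z(s))$. Since $w(s)-w(u)\in e^\perp$, the scalar product above is unchanged if $P$ is applied to both factors. The inequality $a^\top b\le\frac14\|a+b\|_2^2$ therefore gives

$$\|s-u\|_1\le\frac{\omega(s)}{2c}\,\|\zeta(s)-\zeta(u)\|_2^2\quad\text{whenever }\omega(u)\le\omega(s)\le\kappa\,\omega(u). \tag{4.4}$$

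For $j\in\mathbb Z$ let $Q_j:=\{s\in Q\mid\kappa^j\le\omega(s)<\kappa^{j+1}\}$. By (4.4), $\zeta$ is injective on $Q_j$, and its inverse is $2$-Hölder on $\zeta(Q_j)$. If $p-1\le2n$, then Lemma 4.2 shows that every $Q_j$ is a null set. This is impossible, since these sets cover $Q$. Hence $p\ge2n+2$.

If the data were definable, so would be $\omega$ and $\zeta$. On some small ball, $\zeta$ would then be Lipschitz and $\omega$ would vary by a factor of at most $\kappa$. There (4.4) would give $\|s-u\|_1\le K\|s-u\|_1^2$ for a constant $K$. This fails for distinct points that are close enough. □

We now come to the main lower bound. Its second case does not involve shifts along $k^0$ at all: it only requires that strict dominance be reproduced.

**Theorem 4.4** *Consider the map $F_\lambda$ from (4.1). Let $(\Omega,g)$ be convex with $p$ objectives, where $g$ need not be bounded. Suppose that one of the following holds.*

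*(i) Conditions (E1) and (E2) are satisfied, with $n\ge1$ and $\lambda\in\mathbb R$ arbitrary.*

*(ii) We have $n\ge2$ and $\lambda=1$, and for each $u\in S$ there is $z(u)\in\mathbb R^p$ such that*

$$\{x\in S\mid F_\lambda(x)\prec F_\lambda(u)\}=\{x\in S\mid\exists v\colon(x,v)\in\Omega,\ g(x,v)<z(u)\}.$$

*Then $p\ge2n+2$. Moreover, whatever the value of $p$, the pair $(\Omega,g)$ is not definable.*

*Proof.* Let $Q:=(\frac12,\frac9{16})^n$. For $s\in Q$ define the linear forms

$$a_{i,s}(x):=\lambda e^\top x+\gamma(s_i)x_i,\qquad a_s:=\sum_{i=1}^na_{i,s}.$$

By (4.2),

$$a_{i,s}(x-s)\le D(x,s)\quad\text{for all }x\in S. \tag{4.5}$$

In both cases we shall construct a map $z$ and concave nondecreasing functions $\Phi_s$ such that, for $s,u\in Q$,

$$\Phi_s(z(s))=a_s(s),\qquad\Phi_s(z(u))\ge a_s(u)+\frac18\sum_{i=1}^n\big(\gamma(s_i)-\gamma(u_i)\big)_+. \tag{4.6}$$

This implies (4.3). Indeed, $\Gamma(s,u)\ge a_s(u-s)\ge-(n|\lambda|+2)\|s-u\|_1$. Furthermore, since $\gamma'\ge\frac12$ and $|s_i-u_i|\le\frac1{16}$,

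$$\Gamma(s,u)+\Gamma(u,s)\ge\sum_{i=1}^n|\gamma(s_i)-\gamma(u_i)|\Big(\frac18-|s_i-u_i|\Big)\ge\frac1{32}\|s-u\|_1.$$

*Case (i).* Let $z(u)$ be the objective vector of a representative of $u$. For $x\in S$ and $z\in O:=\mathbb R^p$ put

$$\Theta(x,z):=\inf_{v\colon(x,v)\in\Omega}\ \max_j\big(g_j(x,v)-z_j\big). \tag{4.7}$$

By (E1) and (3.1), we have $\Theta(x,z(u))=D(x,u)$. Changing $z$ to $z'$ changes (4.7) by at most $\|z-z'\|_\infty$. So $\Theta$ is finite, and it is bounded in $x$ for fixed $z$. It is jointly convex and nonincreasing in $z$. Hence

$$\Phi_s(z):=\sum_{i=1}^n\ \sup_{x\in S}\big(a_{i,s}(x)-\Theta(x,z)\big)$$

is finite, concave and nondecreasing.

At $z=z(s)$, the $i$-th supremum equals $a_{i,s}(s)$ by (4.5). At $z=z(u)$, the choice $x=u$ gives the value $a_{i,s}(u)$. Increasing the $i$-th coordinate of $u$ by $\frac18$ gives the value $a_{i,s}(u)+\frac18(\gamma(s_i)-\gamma(u_i))$. This proves (4.6).

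*Case (ii).* Put

$$U(z):=\{x\in S\mid\exists v\colon(x,v)\in\Omega,\ g(x,v)<z\},\qquad O:=\{z\in\mathbb R^p\mid U(z)\ne\emptyset\}.$$

The sets $U(z)$ increase with $z$, and $tU(z)+(1-t)U(z')\subseteq U(tz+(1-t)z')$ for $z,z'\in O$ and $t\in[0,1]$. Hence $O$ is open and convex, and

$$\Phi_s(z):=\sum_{i=1}^n\ \sup_{x\in U(z)}a_{i,s}(x)$$

is finite, concave and nondecreasing on $O$. By hypothesis, $U(z(u))=\{x\in S\mid D(x,u)<0\}$.

Since $\lambda=1$, we have $D(x-te,u)\le D(x,u)-nt$ whenever $t>0$ and $x,x-te\in S$. So every $x\in\operatorname{int}(S)$ with $D(x,u)=0$ lies in the closure of $U(z(u))$. For $u\in Q$ this applies to $x=u$, and in particular $z(u)\in O$. It also applies to $x=u+\Delta$, where

$$\Delta_i=\tfrac18,\qquad\Delta_j=-\tfrac18\big(1+\gamma(u_i)\big)\ \text{ for one index }j\ne i,$$

and the other entries of $\Delta$ are zero. We have $a_{i,s}(\Delta)=\frac18(\gamma(s_i)-\gamma(u_i))$. This gives the inequality in (4.6), and the equality then follows from (4.5).

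In both cases Lemma 4.3 yields $p\ge2n+2$. Suppose that $(\Omega,g)$ were definable. Since $D$ is semialgebraic, the admissible choices of $z(u)$ would form a definable family, so $z$ could be chosen definable. The family $(\Phi_s)$ would be definable as well. This contradicts Lemma 4.3. □

For $\lambda=-1/(2n)$ all feasible points are minimal. The lower bounds therefore remain valid if (E2) is required only at minimal solutions. They also carry over to the other two relations.

**Corollary 4.5** *Let $n\ge1$ and $*\in\{\mathrm l,\mathrm u,\mathrm s\}$. The maximum of $\nu(F)$ over all Lipschitz problems in $n$ variables is $n+1$. The maximum of $\nu_c(F)$ over all convex ones is $2n+2$. Both maxima are attained by one convex-valued map, with $Y=\mathbb R^2$ for $*\in\{\mathrm u,\mathrm s\}$ and with $Y=\mathbb R^{2n+2}$ for $*=\mathrm l$.*

*Proof.* The upper bounds are Corollary 3.5 and Theorem 3.7. For $*=\mathrm u$, they are attained by Lemma 4.1 and Theorem 4.4. For the other relations it suffices to realize the same function (4.2).

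For $*=\mathrm s$, choose $R$ so large that the point $y(x):=(\lambda e^\top x-R)k^0$ lies below all points of $F_\lambda(x)$, for all $x\in S$. The map $x\mapsto\operatorname{conv}(F_\lambda(x)\cup\{y(x)\})$ is Lipschitz and has the same function $D^{\mathrm u}$ as $F_\lambda$. Its function $D^{\mathrm l}(x,u)$ equals $\lambda e^\top(x-u)\le D^{\mathrm u}(x,u)$. So $D^{\mathrm s}$ is given by (4.2).

For $*=\mathrm l$, let $g\colon S\times V\to\mathbb R^{2n+2}$ be the vectorization of $F_\lambda$ from the proof of Theorem 3.7, and choose $R$ with $g\le Re$. Put

$$G(x):=\{z\in\mathbb R^{2n+2}\mid g(x,v)\le z\le Re\ \text{ for some }v\in V\}.$$

This map has compact values and a convex graph. It is Lipschitz: if $g(x',v)\le z'\le Re$, then the componentwise maximum of $z'$ and $g(x,v)$ belongs to $G(x)$, and by (a) it is within $D(x,x')_+$ of $z'$ in the maximum norm. By (E1) and (E2), we have $G(x)-te\preccurlyeq^{\mathrm l}G(x')$ for the cone $\mathbb R^{2n+2}_+$ if and only if $D(x,x')\le t$. □

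**Remark 4.6** *Auxiliary variables cannot be avoided for $F_\lambda$, even if convexity is not required. Without them, exactness means $D(x,u)=\max_{j\le p}(g_j(x)-g_j(u))$. Restrict to the first coordinate axis and fix $p+1$ points of $(\frac12,1)$. For each $u\in(0,\frac12)$, one index $j$ attains the maximum at two of these points, say $x$ and $x'$. Then $g_j(x)-g_j(x')=(\lambda+\gamma(u))(x-x')$. This leaves only finitely many values for $\gamma(u)$, a contradiction.*

The obstruction to definability is not special to this example. The hypothesis of Corollary 3.5(ii) is in fact necessary locally, near almost every reference point.

**Proposition 4.7** *Let $S\subseteq\mathbb R^n$ have nonempty interior, and suppose that* (SOP) *has a definable convex exact vectorization. Then every point of some dense open subset of $\operatorname{int}(S)$ has a convex neighborhood $W\subseteq S$ and a constant $M$ such that $D(x,u)+M\|u\|_2^2$ is jointly convex on $S\times W$.*

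*Proof.* Define $\Theta$ by (4.7). By (E1) and (E2), we have $D(x,u)=\sup_{v\colon(u,v)\in\Omega}\Theta(x,g(u,v))$, so $D$ is definable. Hence the objective vectors $z(u)$ of representatives can be chosen definably, and $z$ is of class $C^2$ on a dense open subset of $\operatorname{int}(S)$. On a small ball $W$ around a point of this subset, there is $M$ with

$$\|z(tu+(1-t)u')-tz(u)-(1-t)z(u')\|_\infty\le Mt(1-t)\|u-u'\|_2^2\quad\text{for }t\in[0,1].$$

The function $\Theta$ is jointly convex and $1$-Lipschitz in $z$. So $D(x,u)=\Theta(x,z(u))$ violates the convexity inequality on $S\times W$ by at most $Mt(1-t)\|u-u'\|_2^2$. Adding $M\|u\|_2^2$ compensates for exactly this amount. □

## 5 Conclusion and Outlook

For Lipschitz problems in $n$ variables, auxiliary variables remove the discretization error of the multiobjective approach of [8]. In the worst case this takes exactly $n+1$ objectives, and exactly $2n+2$ if a convex problem is to remain convex. Neither bound depends on the image space.

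The robust linear program (4.1) shows what cannot be achieved. Its vectorization (3.5) is exact and semialgebraic. The one from Theorem 3.7 is exact and convex. The subproblems of [8] are convex and semialgebraic. By Theorem 4.4, no reformulation has all three properties.

We have not determined the worst case of $\nu_c(F)$ for the lower relation in an image space of fixed dimension. We also do not know whether every semialgebraic Lipschitz map with a convex graph has a semialgebraic convex exact vectorization for that relation.
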